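# Classifier Guidance Without Smoothness: Generalization and Optimization Each Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A guidance classifier is trained on its values, through the cross-entropy, but is used through its gradient. Sahu, Banerjee and Wu showed that a small cross-entropy does not control this gradient in general. They recovered control by assuming bounds on two derivatives of the classifier, which neural networks need not satisfy.

We prove that either of two standard features of training can replace that assumption, for every data distribution. The first is bounded capacity. Suppose the hypothesis class is invariant under shifts and rescalings of the input, and its likelihood-ratio sets have VC dimension $V$. Then every member with conditional KL divergence $\varepsilon^2$ has normalized, truncated guidance error $O(V\varepsilon^{2/(2V+3)})$. In the worst case $\varepsilon$ must indeed be exponentially small in $V$. For ReLU networks with arbitrary weights and at most $K$ affine pieces along a line, the optimal rate is $(K\varepsilon)^{2/3}$.

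The second is minimization. Every cross-entropy minimizer over a convex, shift-invariant class has guidance mean squared error $\widetilde O(d\varepsilon)$, however rough the class is. Integrated over diffusion time the error is $\widetilde O(\sqrt d\,\varepsilon+d\varepsilon^2)$. This follows from a necessary and sufficient criterion for accurate guidance that can be evaluated on the training set. All the bounds transfer to the unmodified classifier-guided DDPM sampler.

## 1 Introduction

Classifier guidance [DN21] turns an unconditional diffusion model into a conditional one. A classifier $q(y\mid x)$ is fitted to noisy data by minimizing the cross-entropy, and $\nabla_x\log q(y\mid x)$ is added to the score. Learning theory shows that $q$ approaches the Bayes classifier. The sampler needs the gradients to approach each other as well.

Sahu, Banerjee and Wu [SBW26] asked whether cross-entropy training delivers this. They observed that a perturbation $n^{-1}\sin(nx_1)$ is almost invisible to the loss and changes the gradient by a constant. They then proved that conditional KL divergence $\varepsilon^2$ gives guidance mean squared error (MSE) $\widetilde O(d\varepsilon)$ for $C^2$ classifiers that obey the same gradient and Laplacian bounds as the Bayes classifier. As they point out, deep networks may violate these bounds. ReLU networks are not even $C^1$.

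Their counterexample has two features that a trained classifier should not have. It is built from $\{\sin(nx)\}$, the textbook family of infinite VC dimension. And it is not a minimizer, since averaging it with a shifted copy of itself cancels the oscillation. This suggests two questions.

- **Q1.** Does the capacity control that makes a classifier generalize also make its gradient accurate?
- **Q2.** Does minimizing the cross-entropy, as opposed to making it small, make the gradient accurate?

We answer both affirmatively. The two proofs start from the same observation: in a shift-invariant class, a difference quotient is a comparison between two hypotheses. Capacity and optimality each restrict such comparisons.

### 1.1 Our contributions

**Finite VC dimension implies effective guidance.** In an affine-invariant class of finite VC dimension, the cross-entropy controls the truncated guidance error of every member (Theorem 3.1). There is no condition on derivatives, weights, the training algorithm or the data. For neural networks we obtain the rate $(K\varepsilon)^{2/3}$, where $K$ depends only on the architecture and is polynomial in the width for ReLU networks of bounded depth (Theorem 3.2).

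**Capacity alone can require exponential accuracy.** The accuracy needed for constant guidance error lies between $2^{-O(V\log V)}$ and $2^{-\Omega(V)}$, and the rate $(K\varepsilon)^{2/3}$ is optimal. A ReLU network can have excess loss exponentially small in its depth while the guided sampler ignores the label (Theorem 3.3).

**Minimization implies effective guidance at a fast rate.** Up to a constant factor and a remainder governed by $\varepsilon$, the guidance MSE of any classifier equals the rate at which blurring it lowers the loss. This rate is nonpositive at a minimizer over a convex, shift-invariant class (Theorem 3.4). Such minimizers attain the rate of [SBW26] without its smoothness and bounded-support assumptions, and improve on it by a factor of up to $\sqrt d$ after integration over time. The criterion generalizes from the training set at rate $\sqrt{V/n}$ (Theorem 3.5).

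**Implications for sampling.** The truncated guidance error controls the total variation error of the usual guided DDPM, with no clipping or smoothing (Theorem 3.6).

### 1.2 Related work

**Guidance error.** The closest work is [SBW26]. Verine et al. [V+25] give a similar oscillating counterexample for discriminator guidance. The positive results of [MHWS24, O+25] also assume smoothness. Other work changes the training objective, through gradient matching [C+22, V+25], gradient penalties [XBX26, GP26] or a PDE residual [Suc26]. We keep the cross-entropy and derive the required regularity.

**Complexity and oscillation.** Theorem 3.1 combines Haussler's packing bound [Hau95] with the computation behind Calderón's reproducing formula [Cal64]. We know of no earlier bound on gradient error in terms of VC dimension and value error alone. A qualitative relative is the generic smoothness of functions definable in tame structures [HW21]. Theorem 3.2 is akin to Bernstein inequalities for free-knot splines [Pet88] and to Kane's counting of sign changes along curves [Kan11]. Our lower bounds use Telgarsky's sawtooth networks [Tel16].

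**Regularity of minimizers.** Comparing a minimizer with its translates is a classical method for elliptic problems; see [BS68] for regularity under convex constraints. The first-order condition that we use for mixtures appears in [Li99].

### 1.3 Organization

Section 2 fixes the setting and Section 3 states the results. Appendix A proves them, using the lemmas of Appendix B.

## 2 Preliminaries

### 2.1 Notation

The symbols $C$ and $c_0$ denote positive universal constants that may change between lines. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$, and $D_hG(s)=(G(s+h)-G(s))/h$.

### 2.2 Diffusion models and classifier guidance

Let $(X_0,Y)\sim P_{\rm data}$ be any distribution on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is finite and each label has positive probability. The Ornstein–Uhlenbeck process started at $X_0$ satisfies

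$$X_t=\lambda_tX_0+\sigma_tZ,\qquad \lambda_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},$$

with $Z\sim N(0,I_d)$ independent of $(X_0,Y)$. The Bayes classifier at time $t>0$ is $p_t(y\mid x)$.

A *classifier* is a positive conditional distribution $q(y\mid x)$ that is locally Lipschitz in $x$. This only ensures that its gradient exists almost everywhere. No Lipschitz constant enters our bounds.

Fix a grid $0=t_0<\dots<t_N=T-\delta$ with $\delta>0$, and put $\tau_k=t_{k+1}-t_k$ and $s_k=T-t_k$. Given a score estimate $s_\theta$ and classifiers $q_k$, the guided DDPM starts from $\hat X_0\sim N(0,I_d)$ and iterates

$$\hat X_{k+1}=e^{\tau_k}\hat X_k+2(e^{\tau_k}-1)\big[s_\theta(\hat X_k,s_k)+\nabla\log q_k(y\mid\hat X_k)\big]+\sqrt{e^{2\tau_k}-1}\,Z_k, \tag{2.1}$$

with independent standard Gaussian vectors $Z_k$.

### 2.3 Classification error and guidance error

The cross-entropy is $\mathcal L_t(q)=-\mathbb E\log q(Y\mid X_t)$. Its excess is the conditional KL divergence

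$$\varepsilon_t(q)^2=\mathcal L_t(q)-\mathcal L_t(p_t)=\mathbb E\,D_{\rm KL}\big(p_t(\cdot\mid X_t)\,\|\,q(\cdot\mid X_t)\big).$$

With $u(x,y)=\log p_t(y\mid x)-\log q(y\mid x)$, the guidance MSE and the *truncated guidance error* are

$$\mathcal E_t(q)=\mathbb E\|\nabla u(X_t,Y)\|^2,\qquad \mathcal T_t(q)=\mathbb E\min\Big\{\frac{\sigma_t^2}{d}\|\nabla u(X_t,Y)\|^2,\,1\Big\}.$$

Here $d/\sigma_t^2$ is the natural scale of a squared score. In these units the rate of [SBW26] is $\widetilde O(\varepsilon)$. Both errors average over the label, and dividing by $P_{\rm data}(y)$ gives a bound for a single label $y$.

### 2.4 Hypothesis classes

A class $\mathcal H$ of classifiers is *affine-invariant* if it contains the uniform classifier and is closed under $q\mapsto q(\cdot\mid ax+b)$ for all scalars $a>0$ and all $b\in\mathbb R^d$. We write $V(\mathcal H)$ for the VC dimension of its likelihood-ratio sets,

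$$\mathcal S=\Big\{\{(x,y):q(y\mid x)>c\,q'(y\mid x)\}\ :\ q,q'\in\mathcal H,\ c>0\Big\}.$$

This dimension controls the generalization of the cross-entropy (Theorem 3.5(a)).

Networks with a fully connected first layer and a softmax output form an affine-invariant class. Any other architecture embeds in such a class by prepending the map $x\mapsto ax+b$. For networks computed by arithmetic operations, comparisons and exponentials, $V(\mathcal H)$ is polynomial in the numbers of parameters and operations [AB99, Theorem 8.14].

## 3 Main results

### 3.1 Finite VC dimension implies effective guidance

**Theorem 3.1.** *Let $\mathcal H$ be affine-invariant with $V=V(\mathcal H)<\infty$. For every data distribution, every $t>0$ and every $q\in\mathcal H$,*

$$\mathcal T_t(q)\le C\,V\,\varepsilon_t(q)^{2/(2V+3)}.$$

The proof is in Appendix A.1. Its main step is that dilates of a rapidly oscillating function are nearly orthogonal, whereas a VC class has few nearly orthogonal members. Hence the level sets of a difference quotient barely move under small shifts, whatever the step of the quotient. Halving the step repeatedly links the derivative to a difference quotient with a step large enough for the cross-entropy to control it.

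**Remark.** Invariance under rescaling cannot be dropped. For fixed $n\ge2$, the shifts of $q(y\mid x)=(1+y\,n^{-1}\sin nx)/2$, with $y=\pm1$, lie in a three-dimensional vector space. So $V\le3$ for every $n$. Truncation cannot be dropped either, since one narrow spike can have negligible loss and arbitrarily large MSE. Theorem 3.6 shows that such spikes do not harm the sampler.

For networks the exponent can be made independent of $V$.

**Theorem 3.2.** *Let $q$ be a classifier and $K\ge1$. Suppose that for all $x,v,y,c$ the set $\{s:\frac{d}{ds}\log q(y\mid x+sv)>c\}$ is, up to a null set, a union of at most $K$ intervals. Then for every data distribution and every $t>0$,*

$$\mathcal T_t(q)\le C\,\big(K\varepsilon_t(q)\big)^{2/3}.$$

*The hypothesis holds, whatever the weights, in the following cases.*

*(a) $q$ is the softmax of a ReLU network with at most $K$ affine pieces along each line. For hidden widths $w_1,\dots,w_L$ one can take $K=\prod_l(w_l+1)$.*

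*(b) $q$ is computed by a fixed finite architecture from arithmetic operations, comparisons, $\exp$, $\log$, square roots and $\operatorname{erf}$. Here $K$ depends only on the architecture.*

The proof is in Appendix A.2. Case (b) includes GELU, tanh, attention and normalization layers. In case (a) the bound uses the actual number of pieces, which can be far below the worst case [HR19].

### 3.2 Rate optimality

**Theorem 3.3.** *Let $d=1$ and $\mathcal Y=\{\pm1\}$, with $Y$ uniform. In (a) and (b) take $X_0=0$, and fix $t>0$ and an integer $L\ge1$.*

*(a) For every $\varepsilon\in(0,2^{-L}]$ there is a ReLU classifier with $L$ hidden layers of width $3$ and $2^L+2$ pieces such that $\varepsilon_t(q)\le\varepsilon$ and $\mathcal T_t(q)\ge c_0(2^L\varepsilon)^{2/3}$.*

*(b) There is an affine-invariant class with $V(\mathcal H)\le CL$ that contains a classifier with $\varepsilon_t(q)\le2^{-L}$ and $\mathcal T_t(q)\ge c_0$.*

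*(c) Take $X_0=Y$, and fix a grid and a score estimate. There are ReLU classifiers $q_k$ with $L+1$ hidden layers of width $5$ and $\varepsilon_{s_k}(q_k)\le2\sigma_{s_k}^{-2}2^{-L/2}$ with the following property. For both labels, the output of (2.1) converges in total variation to that of the unguided sampler as $L\to\infty$.*

The constructions are in Appendix A.3. Part (a) matches Theorem 3.2. Part (b) and Theorem 3.1 determine the value of $\log(1/\varepsilon)$ needed for constant error up to a factor $\log V$. By part (c), no sampling guarantee that holds for all weights can be polynomial in both the depth and the excess loss.

### 3.3 Minimizing the cross-entropy implies effective guidance

The oscillations in Theorem 3.3 do nothing to lower the loss. To detect them, define the *blur gain*

$$\beta_t(q)=\mathbb E\Big[\sigma_t^2\|\nabla\log q(Y\mid X_t)\|^2+\sigma_t\langle\nabla\log q(Y\mid X_t),Z\rangle\Big],$$

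with $\beta_t(q)=+\infty$ if the first term is not integrable. It involves neither the Bayes classifier nor the score. For smooth $q$, integration by parts gives $\beta_t(q)=\sigma_t^2\,\mathbb E[\Delta q/q]$. This is the rate at which Gaussian blurring of $q$ lowers the cross-entropy.

Write $q^\pm(y\mid x)=q(y\mid x\pm he_i)$. We call $q$ *mixture-stable* if $\mathcal L_t(q)<\infty$ and, for each coordinate $i$ and all small $h>0$,

$$\mathcal L_t\big((1-2\alpha)q+\alpha q^++\alpha q^-\big)\ge\mathcal L_t(q)\quad\text{for all small }\alpha>0 .$$

We call $q$ *logit-stable* if the same holds with the mixture replaced by the classifier proportional to $q^{1-2\alpha}(q^+q^-)^\alpha$.

Every minimizer of $\mathcal L_t$ with finite value over a convex, shift-invariant class is mixture-stable. This remains true if a convex, shift-invariant penalty is added, because the mixture above does not increase the penalty. An example is the class of all ensembles of a given architecture, of any depth. Convexity in the logits gives logit-stability in the same way, as in kernel logistic regression with a translation-invariant kernel.

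Let $J_t=\sigma_t^2\,\mathbb E\|\nabla\log p_t(Y\mid X_t)\|^2$, which is at most $d$.

**Theorem 3.4.** *Fix any data distribution and $t>0$. Let $q$ be a classifier with $\varepsilon=\varepsilon_t(q)\in(0,1]$, and for $B\ge1$ put*

$$R_B=\varepsilon\sqrt{d(1+J_t)}+\varepsilon^2\big(d+\log(B/\varepsilon)\big).$$

*(a) Without further assumptions,*

$$\tfrac23\beta_t(q)-CR_1\ \le\ \sigma_t^2\,\mathcal E_t(q)\ \le\ 2\beta_t(q)+CR_1 .$$

*(b) If $q$ is mixture-stable, then $\beta_t(q)\le0$, and hence $\mathcal E_t(q)\le CR_1/\sigma_t^2$.*

*(c) If $q$ is logit-stable and $\mathbb E[\log^2q(Y\mid X_t)]\le B^2$, then $\mathcal T_t(q)\le CR_B/d$.*

The proof is in Appendix A.4.

**Remark.** Part (a) supplies the precise condition that [SBW26] asks for. Along any sequence with $\varepsilon_t\to0$, the guidance MSE tends to zero if and only if $\limsup\beta_t\le0$. Smoothness is one way to meet this condition. Suppose $q$ is $C^2$ with bounded log-gradient and $\sigma_t^2|\Delta q|\le Aq$. Then $\sum_y\Delta q=0$ and Pinsker's inequality give $\beta_t\le\sqrt2A\varepsilon$.

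**Remark.** Since $J_t\le d$, part (b) gives $\mathcal E_t=\widetilde O(d\varepsilon/\sigma_t^2)$. At most times $J_t$ is much smaller than $d$. For data with a finite second moment, de Bruijn's identity gives $\int_0^\infty J_t\sigma_t^{-2}dt=I(X_0;Y)\le\log|\mathcal Y|$. Put $\Lambda=\int_\delta^T\sigma_t^{-2}dt\le T+\frac12\log\frac1{2\delta}$. By Cauchy–Schwarz, mixture-stable classifiers with $\varepsilon_t\le\varepsilon\le1$ satisfy

$$\int_\delta^T\mathcal E_t\,dt\le C\varepsilon\sqrt{d\Lambda(\Lambda+\log|\mathcal Y|)}+C\varepsilon^2\Lambda\big(d+\log(1/\varepsilon)\big).$$

Up to logarithms, $\varepsilon\ll d^{-1/2}$ therefore suffices, where [SBW26] requires $\varepsilon\ll d^{-1}$.

### 3.4 Training on finitely many samples

Given $n$ independent samples from $P_{\rm data}$, define $\hat{\mathcal L}_t$ and $\hat\beta_t$ by replacing $P_{\rm data}$ with the empirical distribution. Thus $\hat{\mathcal L}_t$ is the usual training loss with fresh Gaussian noise.

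**Theorem 3.5.** *Fix $t>0$ and $B\ge1$. Let $\mathcal H$ be affine-invariant with $V=V(\mathcal H)<\infty$, and suppose $q\ge e^{-B}$ for all $q\in\mathcal H$. There is a function $\Gamma\ge0$ of the sample with $\mathbb E\Gamma\le CB\sqrt{V/n}$ such that, almost surely, every $q\in\mathcal H$ satisfies*

*(a) $|\hat{\mathcal L}_t(q)-\mathcal L_t(q)|\le\Gamma$;*

*(b) $\mathcal T_t(q)\le C\max\{\hat\beta_t(q),0\}/d+C\sqrt B\,\varepsilon_t(q)+\Gamma$.*

*If $q$ is mixture-stable for the training loss, then $\hat\beta_t(q)\le0$.*

The proof is in Appendix A.5. Part (a) is standard. It shows that an empirical risk minimizer has $\varepsilon_t^2\le\inf_{\mathcal H}\varepsilon_t^2+2\Gamma$. When this infimum is zero, Theorem 3.1 shows that empirical risk minimization is always consistent for guidance. By Theorem 3.2, polynomially many samples suffice for bounded-depth ReLU networks with clipped logits. By part (b), they suffice at any depth if the blur gain on the training set is small.

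### 3.5 Implications for conditional sampling error

Let $\mathbb P^y$ be the law of $(X_{s_0},\dots,X_{s_N})$ given $Y=y$. Let $\mathbb Q_*^y$ be the law of the chain (2.1) run with the Bayes classifiers, and put

$$\varepsilon_{\rm base}^2=\sum_yP_{\rm data}(y)\,D_{\rm KL}(\mathbb P^y\,\|\,\mathbb Q_*^y).$$

This quantity does not involve the learned classifiers. It collects the score, discretization and initialization errors, and is what Girsanov analyses such as [BDDD24] bound.

**Theorem 3.6.** *Let $\hat p^{\,y}$ be the output law of (2.1), and write $\mathcal T_k=\mathcal T_{s_k}(q_k)$. Then*

$$\sum_yP_{\rm data}(y)\,\mathrm{TV}\big(\mathrm{Law}(X_\delta\mid Y=y),\hat p^{\,y}\big)\le\varepsilon_{\rm base}+\Big(d\sum_{k<N}\frac{\tau_k}{\sigma_{s_k}^2}\mathcal T_k\Big)^{1/2}+\sum_{k<N}\mathcal T_k .$$

The proof, in Appendix A.6, is a hybrid argument of the kind used in [LLT22, GPPX24].

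## 4 Conclusion

Reliable guidance does not require a smoothness assumption on the classifier. Bounded capacity suffices, at a rate that can be exponentially slow. Minimization over a convex, shift-invariant class suffices at a fast rate.

Three questions remain. A factor $\log V$ separates our bounds on the required accuracy. We have not shown that the dimension dependence in Theorem 3.4 is optimal. We also do not know whether gradient descent on a single deep network keeps the blur gain small, although Theorem 3.5 lets one check this after training.

## References

[AB99] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[BDDD24] J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[BS68] H. Brezis and G. Stampacchia. Sur la régularité de la solution d'inéquations elliptiques. *Bull. Soc. Math. France*, 1968.

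[Cal64] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.*, 1964.

[C+22] C.-H. Chao et al. Denoising likelihood score matching for conditional score-based data generation. ICLR, 2022.

[DN21] P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.

[GP26] Gradient-penalized deep learning under convex losses: joint estimation of functions and their gradients. arXiv:2612.34297.

[GPPX24] S. Gupta, A. Parulekar, E. Price and Z. Xun. Improved sample complexity bounds for diffusion model training. NeurIPS, 2024.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[HR19] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.

[HW21] P. Hieronymi and E. Walsberg. A tetrachotomy for expansions of the real ordered additive group. *Selecta Math.*, 2021.

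[Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

[Li99] J. Q. Li. *Estimation of Mixture Models.* PhD thesis, Yale University, 1999.

[LLT22] H. Lee, J. Lu and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.

[MHWS24] J. Ma, T. Hu, W. Wang and J. Sun. Elucidating the design space of classifier-guided diffusion generation. ICLR, 2024.

[O+25] O. Oertell et al. Efficient controllable diffusion via optimal classifier guidance. arXiv:2505.21666.

[Pet88] P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function Spaces and Applications*, Springer, 1988.

[PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

[SBW26] S. Sahu, A. Banerjee and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200.

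[Suc26] D. Suchkov. WEIRDO: weak residual regularized Doob's h-transform diffusion alignment. arXiv:2609.39531.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[V+25] A. Verine, A. M. Inane, F. Le Bronnec, B. Negrevergne and Y. Chevaleyre. Improving discriminator guidance in diffusion models. arXiv:2503.16117.

[VW96] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[Wil99] A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.*, 1999.

[XBX26] C. Xie, J. Blanchet and R. Xu. Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237.

## Appendix A. Proofs of the main theoretical results

**Conventions.** The quantities $\varepsilon_t,\mathcal T_t,\beta_t,J_t,\sigma_t^2\mathcal E_t,V$ and $K$ are unchanged when $x$ is rescaled. For statements about a single time we therefore set $\sigma_t=1$, drop $t$, and write $X=M+Z$ with $Z$ independent of $(M,Y)$.

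Let $\pi(x,y)$ be the density of $(X,Y)$ and $\rho(x)$ that of $X$. Integrals over $(x,y)$ include a sum over $y$. Put

$$f=\log p(y\mid x),\qquad g=\log q(y\mid x),\qquad u=f-g,\qquad r=\nabla\log\rho,\qquad \psi(s)=\min\{s^2,1\}.$$

Inside expectations, functions are evaluated at $(X,Y)$. A *section* of $q$ is a function $G(s)=g(x+sv,y)$ with $\|v\|=1$. Every integration by parts uses the fact that $\int\nabla\cdot F=0$ for a locally Lipschitz field $F$ with $F$ and $\nabla\cdot F$ integrable.

For $v$ uniform on $\{\pm d^{-1/2}\}^d$ and $w\in\mathbb R^d$, we have $\mathbb E_v\langle v,w\rangle^2=\|w\|^2/d$ and $\mathbb E_v\langle v,w\rangle^4\le3\|w\|^4/d^2$. By the Paley–Zygmund inequality, $\langle v,w\rangle^2\ge\|w\|^2/(2d)$ with probability at least $1/12$. Hence

$$\mathcal T(q)\le24\,\mathbb E_v\,\mathbb E\,\psi(\langle v,\nabla u\rangle). \tag{A.1}$$

### A.1 Proof of Theorem 3.1

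We may assume $0<\varepsilon\le1$, and we note that $V\ge1$. Fix a section $G(s)=g(x+sv,y)$, a unit interval $I$ and $c\in\mathbb R$. For $h\in(0,1]$ let

$$A_h=\{s:D_hG(s)>c\}=\{s:q(y\mid x+sv+hv)>e^{ch}q(y\mid x+sv)\}.$$

For $a>0$ and $b\in\mathbb R$, the map $\Phi(x')=ax'+(1-a)x+bv$ sends $x+sv$ to $x+(as+b)v$. Both $q(\cdot\mid\Phi(\cdot)+hv)$ and $q(\cdot\mid\Phi(\cdot))$ belong to $\mathcal H$. So $\{s:as+b\in A_h\}$ is the trace of a member of $\mathcal S$ on the line $\{(x+sv,y):s\in\mathbb R\}$. These sets have VC dimension at most $V$, and Lemma B.3 gives

$$|\{s\in I:\mathbf 1_{A_h}(s)\ne\mathbf 1_{A_h}(s+h)\}|\le Ch^{1/(V+1)} .$$

Now $D_{2h}G(s)$ is the average of $D_hG(s)$ and $D_hG(s+h)$. If $s$ and $s+h$ both lie in $A_h$ then $s\in A_{2h}$, and if neither does then $s\notin A_{2h}$. Thus $|(A_{2h}\triangle A_h)\cap I|\le Ch^{1/(V+1)}$. Summing over the steps $h/2,h/4,\dots$, we get for every $j$

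$$|(A_h\triangle A_{h/2^j})\cap I|\le\frac{Ch^{1/(V+1)}}{2^{1/(V+1)}-1}\le CVh^{1/(V+1)} .$$

For all but countably many $c$ the set $\{G'=c\}$ is null. For such $c$, the indicator of $A_{h/2^j}$ converges almost everywhere to that of $\{G'>c\}$. So Lemma B.4 applies with $\omega=CVh^{1/(V+1)}$, and

$$\mathcal T(q)\le C\big(Vh^{1/(V+1)}+h^2+\varepsilon^2/h^2\big).$$

Take $h=\varepsilon^{(2V+2)/(2V+3)}$. ∎

### A.2 Proof of Theorem 3.2

Again assume $0<\varepsilon\le1$. Fix a section $G$ and a level $c$. If $[s,s+h]$ contains none of the at most $2K$ endpoints of the intervals, then either $G'>c$ almost everywhere on it or $G'\le c$ almost everywhere on it. Therefore $|\{D_hG>c\}\triangle\{G'>c\}|\le2Kh$. Lemma B.4 with $h=(\varepsilon^2/K)^{1/3}$ gives the bound.

In case (a), $G$ is concave on each affine piece of the logits, because log-sum-exp is convex. So $\{G'>c\}$ meets each piece in an interval. A layer of width $w$ splits each piece into at most $w+1$ pieces.

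In case (b), the sets $\{G'>c\}$, indexed by the weights and by $x,v,y,c$, form a definable family in the real field expanded by the Pfaffian functions. That structure is o-minimal [Wil99]. In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components [vdD98, Chapter 3]. ∎

### A.3 Proof of Theorem 3.3

**(a)** Here $X\sim N(0,1)$ and $p\equiv1/2$. The tent map $\Theta(s)=2s_+-4(s-\frac12)_++2(s-1)_+$ uses three ReLU units. Its $L$-fold iterate $\Theta^{L}$ takes values in $[0,1]$, vanishes outside $[0,1]$, and has $2^L$ pieces of slope $\pm2^L$ on $[0,1]$.

Put $m=(2^L\varepsilon)^{2/3}\le1$ and

$$z(x)=m2^{-L}\Theta^L(x/m),\qquad q(y\mid x)=(1+e^{-yz(x)})^{-1}.$$

The KL divergence at $x$ is $\log\cosh(z/2)\le z^2/8$, so $\varepsilon(q)^2\le m^34^{-L}=\varepsilon^2$. Almost everywhere on $[0,m]$ we have $|z'|=1$ and $|z|\le1/2$, so $|g'|\ge1/4$. Hence $\mathcal T(q)\ge c_0m$.

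**(b)** Take the same $z$ with $m=1$, and put $q(y\mid x)=(1+yz(x))/2$. The KL divergence at $x$ is $-\frac12\log(1-z^2)\le4^{-L}$, and $|g'|\ge2/3$ almost everywhere on $[0,1]$. Let $\mathcal H=\{q(\cdot\mid ax+b):a\ge0,\ b\in\mathbb R\}$ and $K=2^L+2$.

A set in $\mathcal S$ has five parameters $(a,b,a',b',c)$. Its trace on $k$ given points is determined by the signs of at most $CkK^2$ polynomials of degree at most two in these parameters. For each point, these polynomials locate $ax+b$ and $a'x+b'$ among the breakpoints of $z$, and compare the two likelihoods on each pair of pieces.

Any $n$ such polynomials have at most $(Cn)^5$ sign patterns [PR93]. Shattering therefore forces $2^k\le(CkK^2)^5$, so $k\le CL$.

**(c)** We use the original coordinates, in which the Bayes logit is $b_tx$ with $b_t=2\lambda_t/\sigma_t^2$. Let $\eta=4^{-L}$ and

$$\mu(s)=2s_+-\eta^{-1}\big[(s-\tfrac12)_+-(s-\tfrac12-\eta)_+\big].$$

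This function maps $[0,1]$ into itself. Outside $[\frac12,\frac12+\eta]\cup\{1\}$ it agrees with the measure-preserving map $s\mapsto2s\bmod1$. Hence the iterate $\mu^L$ has slope $2^L$ on $[0,1]$ outside a set of measure at most $L\eta$.

Put $A=2^{L/2}$, let $\chi(x)$ be $(x+A)/(2A)$ clipped to $[0,1]$, and define the staircase

$$S(x)=x-2A\,2^{-L}\mu^L(\chi(x)).$$

It needs $L+1$ hidden layers of width at most $5$, with two units per layer carrying $x$. Give $q_k$ the logit $b_{s_k}S(x)$. Binary logits that differ by $\Delta$ have KL divergence at most $\Delta^2/8$, and $|S(x)-x|\le2\cdot2^{-L/2}$. So $\varepsilon_{s_k}(q_k)\le b_{s_k}2^{-L/2}$.

On $[-A,A]$ we have $S'=0$ outside a set of measure at most $2AL\eta$, which tends to zero. Each iterate of the unguided chain has a density that does not depend on $L$. With probability tending to one, that chain therefore visits only points where $S'=0$. On this event the guided chain driven by the same noise coincides with it. ∎

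### A.4 Proof of Theorem 3.4

**(a)** If $\nabla g\notin L^2$, both $\mathcal E$ and $\beta$ are infinite. Otherwise Lemma B.2(i) gives $\beta=\mathbb E\|\nabla g\|^2-\mathbb E\langle\nabla g,\nabla f+r\rangle$ and $\mathbb E\langle\nabla f,r\rangle=0$. Expanding the square in $\mathcal E$ yields the identity

$$\mathcal E-\beta=\mathbb E\langle\nabla u,\nabla f-r\rangle .$$

Let $\bar u$ be $u$ clipped to $[-1,1]$, so that $\nabla u=\nabla\bar u+\mathbf 1_{|u|>1}\nabla u$ almost everywhere. Integrating by parts and using Lemmas B.1 and B.2(iv),

$$|\mathbb E\langle\nabla\bar u,\nabla f-r\rangle|=|\mathbb E[\bar u(W_f-W_r)]|\le C\varepsilon\sqrt{d(1+J)} .$$

The remaining term is at most $\frac12\mathcal E+\frac12\mathbb E[\mathbf 1_{|u|>1}\|\nabla f-r\|^2]$ in absolute value. Since $\mathbb P(|u|>1)\le3\varepsilon^2$, Lemma B.2(iii) with $\ell=2\log(1/\varepsilon)$ bounds the last expectation by $C\varepsilon^2(d+\log(1/\varepsilon))$. Thus $|\mathcal E-\beta|\le\frac12\mathcal E+CR_1$, which gives (a).

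**(b)** Fix $i$ and a small $h$, and put $\xi=(q^++q^-)/(2q)$. Stability says that $\mathbb E\log(1+2\alpha(\xi-1))\le0$ for small $\alpha$. After division by $2\alpha$, the integrand is bounded below and increases to $\xi-1$ as $\alpha\downarrow0$. So $\mathbb E\xi\le1$.

Let $\pi^+(x,y)=\pi(x+he_i,y)$ and $\vartheta=\log(q^+/q)$. After a change of variables, $\mathbb E\xi\le1$ reads $\int(\pi e^{\vartheta}+\pi^+e^{-\vartheta})\le2$. Subtracting $2\int\sqrt{\pi\pi^+}$ from both sides gives

$$\int\big(\sqrt\pi\,e^{\vartheta/2}-\sqrt{\pi^+}\,e^{-\vartheta/2}\big)^2\le\int\big(\sqrt\pi-\sqrt{\pi^+}\big)^2\le h^2\int(\partial_i\sqrt\pi)^2 .$$

The last integral is at most $1/4$ by Lemma B.2(i). Divide by $h^2$ and apply Fatou's lemma as $h\downarrow0$:

$$\int\big(\sqrt\pi\,\partial_ig-\partial_i\sqrt\pi\big)^2\le\int(\partial_i\sqrt\pi)^2 .$$

Hence $\partial_ig\in L^2$ and $\mathbb E(\partial_ig)^2\le\mathbb E[\partial_ig\,\partial_i\log\pi]=-\mathbb E[\partial_ig\,Z_i]$. Summing over $i$ gives $\beta\le0$. This argument does not use the bound $\varepsilon\le1$.

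**(c)** Let $g^\pm=\log q^\pm$ and $\gamma=g^++g^--2g$. By the Gaussian shift formula, $g^\pm$ is integrable and $\mathbb Eg^\pm=\mathbb E[g\,e^{\pm hZ_i-h^2/2}]$. Since $g\in L^2$, it follows that $h^{-2}\mathbb E\gamma\to\mathbb E[g(Z_i^2-1)]$. Stability says that

$$\mathbb E\Big[-\frac1\alpha\log\sum_yq(y\mid X)e^{\alpha\gamma(X,y)}\Big]\le-\mathbb E\gamma .$$

The integrand is nonnegative by Hölder's inequality. As $\alpha\downarrow0$ it tends to $D_{\rm KL}(q\|q^+)+D_{\rm KL}(q\|q^-)$. Divided by $h^2$, this in turn tends almost everywhere to $\sum_yq\,(\partial_ig)^2$ as $h\downarrow0$.

Put $\phi=e^{-u/2}=\sqrt{q/p}$. Applying Fatou's lemma twice and summing over $i$, we obtain

$$\mathbb E\|\phi\nabla g\|^2\le-\mathbb E[g(\|Z\|^2-d)]=J+\mathbb E[u(\|Z\|^2-d)]. \tag{A.2}$$

The equality uses $\mathbb E[f(\|Z\|^2-d)]=\mathbb E\langle\nabla f,Z\rangle=-J$, where $f\in L^2$ because $\mathcal Y$ is finite.

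Since $u\le-g$, Lemma B.1 gives $\|u\|_{L^2}\le3B$. By that lemma and Lemma B.2(iii) with $\ell=\log(B/\varepsilon^2)$,

$$\mathbb E[u(\|Z\|^2-d)]\le\sqrt{2d}\,\|\bar u\|_{L^2}+\mathbb E\big[|u|\mathbf 1_{|u|>1}(\|Z\|^2+d)\big]\le CR_B. \tag{A.3}$$

Next, $\mathbb E(\phi-1)^2=2-2\mathbb E\phi\le\mathbb Eu=\varepsilon^2$, and $\phi\nabla g=2\nabla\phi+\phi\nabla f$. Integration by parts and Lemma B.2(iv) give

$$\mathbb E\langle\phi\nabla g,\nabla f\rangle=J+\mathbb E\big[(\phi-1)(\|\nabla f\|^2-2W_f)\big]\ge J-CR_1. \tag{A.4}$$

Combining (A.2)–(A.4), we get $\mathbb E\|\phi\nabla g-\nabla f\|^2\le CR_B$.

On $\{|u|\le1\}$ we have $\|\nabla u\|\le e^{1/2}(\|\phi\nabla g-\nabla f\|+|\bar u|\,\|\nabla f\|)$. Lemma B.2(iii) gives $\mathbb E[\bar u^2\|\nabla f\|^2]\le CR_1$. Therefore

$$d\,\mathcal T(q)\le\mathbb E[\|\nabla u\|^2\mathbf 1_{|u|\le1}]+3d\varepsilon^2\le CR_B .$$

∎

### A.5 Proof of Theorem 3.5

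Let $\mathbb E_n$ denote expectation when $(M,Y)$ is drawn from the sample and $Z$ is an independent Gaussian vector. The function $f$ remains that of the population. For a square-integrable weight $w(X,Y,Z)$ put

$$\Gamma(w)=\sup_{S\in\mathcal S}\big|(\mathbb E_n-\mathbb E)[w\,\mathbf 1_S(X,Y)]\big| .$$

Both laws of $(X,Y)$ have densities, so the supremum can be restricted to a fixed countable subfamily. We use the maximal inequality for VC classes with envelope $|w|$ [VW96, Theorems 2.6.7 and 2.14.1]. Together with Jensen's inequality for the average over $Z$, it gives

$$\mathbb E\,\Gamma(w)\le C\|w\|_{L^2}\sqrt{V/n}. \tag{A.5}$$

The family $\mathcal S$ contains the whole space and the sets $\{g>-c\}$. Since $g=-B+\int_0^B\mathbf 1\{g>-c\}\,dc$, we have $|(\mathbb E_n-\mathbb E)[gw]|\le2B\,\Gamma(w)$. The case $w=1$ will give (a).

**Error on the sample.** We may assume $\hat\beta(q)<\infty$. Gaussian integration by parts gives

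$$\mathbb E_n\|\nabla u\|^2=\hat\beta(q)+\mathbb E_n\big[gw_0+\|\nabla f\|^2\big],\qquad w_0=d-\|Z\|^2+2\Delta f-2\langle\nabla f,Z\rangle .$$

The same identity holds for the population with $q=p$. As $\beta(p)=0$, it shows that $\mathbb E[fw_0+\|\nabla f\|^2]=0$.

By Lemma B.2(ii), $w_0$ and $\|\nabla f\|^2$ have $L^2$ norm at most $Cd$. Since $u\le B$, Lemma B.1 gives

$$\mathbb E[gw_0+\|\nabla f\|^2]=-\mathbb E[uw_0]\le Cd\sqrt B\,\varepsilon(q).$$

Consequently

$$\mathbb E_n\|\nabla u\|^2\le\hat\beta(q)+Cd\sqrt B\,\varepsilon(q)+2B\,\Gamma(w_0)+\Gamma(\|\nabla f\|^2). \tag{A.6}$$

**Error on the population.** Let $\kappa(s)=2s\mathbf 1_{|s|\le1}$. For a unit vector $v$,

$$\psi(\langle v,\nabla u\rangle)=1+\int\kappa(c-\langle v,\nabla f\rangle)\,\mathbf 1\{\langle v,\nabla g\rangle>c\}\,dc .$$

For almost every $c$, the indicator is the almost-everywhere limit of $\mathbf 1\{q(y\mid x+hv)>e^{ch}q(y\mid x)\}$ as $h\downarrow0$. These sets belong to $\mathcal S$. By dominated convergence,

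$$\big|(\mathbb E_n-\mathbb E)\psi(\langle v,\nabla u\rangle)\big|\le\Gamma_v:=\int\Gamma\big(\kappa(c-\langle v,\nabla f\rangle)\big)\,dc .$$

By Lemma B.2(ii) and Markov's inequality, the weight at level $c$ has $L^2$ norm at most $C/(1+c^2)$. So (A.5) gives $\mathbb E\Gamma_v\le C\sqrt{V/n}$.

By (A.1), $\mathcal T(q)\le\frac{24}d\mathbb E_n\|\nabla u\|^2+24\,\mathbb E_v\Gamma_v$. In view of (A.6), both (a) and (b) hold with

$$\Gamma=2B\,\Gamma(1)+\frac{24}d\big(2B\,\Gamma(w_0)+\Gamma(\|\nabla f\|^2)\big)+24\,\mathbb E_v\Gamma_v .$$

The last assertion is the argument of A.4(b) applied to the empirical distribution. ∎

### A.6 Proof of Theorem 3.6

Assume $\varepsilon_{\rm base}<\infty$, fix $y$, and let $u_k=\log p_{s_k}(y\mid\cdot)-\log q_k(y\mid\cdot)$. Call $x$ *good* at step $k$ if $\|\nabla u_k(x)\|^2\le d/\sigma_{s_k}^2$. Let $\mathbb Q^y$ be the law of the chain (2.1). Let $\tilde{\mathbb Q}^y$ be the law of the chain that uses $q_k$ at good points and $p_{s_k}$ elsewhere. These two laws have the same density on paths that are good at every step. So

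$$\mathrm{TV}(\mathbb P^y,\mathbb Q^y)\le\mathrm{TV}(\mathbb P^y,\tilde{\mathbb Q}^y)+\mathbb P^y(\text{some step is not good}).$$

The average of the last term over $y$ is at most $\sum_k\mathcal T_k$.

If a law $P$ has mean $\bar m$, then

$$D_{\rm KL}(P\|N(m,\nu I))=D_{\rm KL}(P\|N(\bar m,\nu I))+\frac{\|m-\bar m\|^2}{2\nu}.$$

Hence, for any two means $m$ and $m_*$,

$$D_{\rm KL}(P\|N(m,\nu I))\le2D_{\rm KL}(P\|N(m_*,\nu I))+\frac{\|m-m_*\|^2}{\nu}.$$

Apply this to the transitions of $\mathbb P^y$, $\tilde{\mathbb Q}^y$ and $\mathbb Q_*^y$. At a good point the last term equals $4\tanh(\tau_k/2)\|\nabla u_k\|^2\le2\tau_k\|\nabla u_k\|^2$, and elsewhere it is zero. The chain rule gives

$$\sum_yP_{\rm data}(y)D_{\rm KL}(\mathbb P^y\|\tilde{\mathbb Q}^y)\le2\varepsilon_{\rm base}^2+2d\sum_k\frac{\tau_k}{\sigma_{s_k}^2}\mathcal T_k .$$

Pinsker's inequality, Jensen's inequality and projection onto the last coordinate complete the proof. ∎

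## Appendix B. Supporting lemmas

We keep the conventions of Appendix A.

**Lemma B.1.** *We have $\mathbb E\psi(u)\le3\varepsilon^2$ and $\mathbb E[|u|\mathbf 1_{|u|>1}]\le3\varepsilon^2$. For $B\ge1$, also $\mathbb E[u^2\mathbf 1_{u\le B}]\le3B\varepsilon^2$.*

**Lemma B.2.** *For every data distribution the following hold.*

*(i) $\nabla\log\pi=\nabla f+r=-\mathbb E[Z\mid X,Y]$ and $r=-\mathbb E[Z\mid X]$. In particular $\mathbb E\langle\nabla f,r\rangle=0$ and $J\le d$.*

*(ii) For every unit vector $v$, both $\langle v,\nabla f\rangle$ and $v^\top\nabla^2f\,v$ have $L^4$ norm at most $C$.*

*(iii) Let $U\in\{Z,\nabla f,r,\nabla f-r\}$, let $\xi\ge0$ be a random variable, and let $\ell\ge0$. Then*

$$\mathbb E[\xi\|U\|^2]\le C(d+\ell)\,\mathbb E\xi+Ce^{-\ell}\|\xi\|_{L^2}.$$

*(iv) The functions $W_f=\nabla\cdot(\pi\nabla f)/\pi$, $W_r=\nabla\cdot(\pi r)/\pi$ and $\|\nabla f\|^2$ have $L^2$ norm at most $C\sqrt{d(1+J)}$.*

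**Lemma B.3.** *Let $A\subseteq\mathbb R$ be measurable. Suppose the sets $A_{a,b}=\{s:as+b\in A\}$, for $a>0$ and $b\in\mathbb R$, have VC dimension at most $V$. Then for every unit interval $I$ and every $h\in(0,1]$,*

$$|\{s\in I:\mathbf 1_A(s)\ne\mathbf 1_A(s+h)\}|\le Ch^{1/(V+1)} .$$

**Lemma B.4.** *Let $h\in(0,1]$. Suppose that for every section $G$ of $q$, every unit interval $I$ and almost every $c$,*

$$\big|(\{D_hG>c\}\triangle\{G'>c\})\cap I\big|\le\omega .$$

*Then $\mathcal T(q)\le C(\omega+h^2+\varepsilon^2/h^2)$.*

### B.1 Proof of Lemma B.1

Since $\mathbb Ee^{-u}=1$ and $\mathbb Eu=\varepsilon^2$, we have $\mathbb E[u+e^{-u}-1]=\varepsilon^2$. The function $s+e^{-s}-1$ is at least $s^2/3$ for $s\le1$ and at least $s/3$ for $s\ge1$. All three bounds follow. ∎

### B.2 Proof of Lemma B.2

Differentiating the Gaussian kernel gives (i), together with

$$\nabla^2f=\mathrm{Cov}(Z\mid X,Y)-\mathrm{Cov}(Z\mid X),$$

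$$\frac{\Delta\pi}\pi=\mathbb E[\|Z\|^2-d\mid X,Y],\qquad\frac{\Delta\rho}\rho=\mathbb E[\|Z\|^2-d\mid X].$$

Part (ii) follows by Jensen's inequality.

Each $U$ in (iii) is a linear combination of conditional expectations of $Z$, with coefficients of total absolute value at most $3$. So $\mathbb Ee^{\|U\|^2/36}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$. With $m=36(d+2\ell)$, this gives $\mathbb E(\|U\|^2-m)_+^2\le Ce^{-2\ell}$. Now use $\|U\|^2\le m+(\|U\|^2-m)_+$ and Cauchy–Schwarz.

For (iv), note that $\pi r=p\nabla\rho$. Hence

$$W_r=\langle\nabla f,r\rangle+\frac{\Delta\rho}\rho,\qquad W_f=\frac{\Delta\pi}\pi-W_r .$$

The two Laplacian terms have $L^2$ norm at most $\sqrt{2d}$. Part (iii) with $\xi=\|\nabla f\|^2$ and $\ell=0$ bounds both $\mathbb E[\|\nabla f\|^2\|r\|^2]$ and $\mathbb E\|\nabla f\|^4$ by $Cd(1+J)$. ∎

### B.3 Proof of Lemma B.3

By translation we may take $I=[0,1]$. Let $F=\mathbf 1_{A\cap[-2,4]}$ and $\phi=F-F(\cdot+h)$. The measure to be bounded is $\int_0^1\phi^2$. For $(a,b)\in[1,2]\times[-2,1]$ and $s\in[0,1]$,

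$$\phi_{a,b}(s):=\phi(as+b)=\mathbf 1_{A_{a,b}}(s)-\mathbf 1_{A_{a,b+h}}(s).$$

Let $\eta\in(0,1]$. By Haussler's theorem [Hau95], there are $n\le e(V+1)(2e/\eta)^V$ subsets of $[0,1]$ such that each $A_{a,b}\cap[0,1]$ differs from one of them by a set of measure at most $\eta$. Let $(\chi_j)$ be an orthonormal basis of the span of their indicators in $L^2[0,1]$. Each $\phi_{a,b}$ lies within $2\sqrt\eta$ of this span, so

$$\int_0^1\phi_{a,b}^2\le4\eta+\sum_j\langle\chi_j,\phi_{a,b}\rangle^2. \tag{B.1}$$

Integrate (B.1) over $(a,b)\in[1,2]\times[-2,1]$. For fixed $a$ and $s$, the point $as+b$ sweeps out an interval containing $[0,1]$. So the left side integrates to at least $\int_0^1\phi^2$.

For the right side, use the Fourier transform $\widehat\phi(\xi)=\int\phi(s)e^{-2\pi i\xi s}ds$. The function $b\mapsto\langle\chi_j,\phi_{a,b}\rangle$ has transform $\widehat\phi(\xi)\widehat{\chi_j}(-a\xi)$. Moreover,

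$$\int_1^2|\widehat{\chi_j}(-a\xi)|^2da\le\frac1{|\xi|},\qquad|\widehat\phi(\xi)|^2=|1-e^{2\pi i\xi h}|^2|\widehat F(\xi)|^2\le4\pi h|\xi|\,|\widehat F(\xi)|^2 .$$

By Plancherel's theorem,

$$\int_1^2\!\!\int_{\mathbb R}\langle\chi_j,\phi_{a,b}\rangle^2\,db\,da\le4\pi h\int F^2\le24\pi h .$$

Therefore $\int_0^1\phi^2\le12\eta+24\pi hn$.

Put $\theta=(e(V+1)h)^{1/(V+1)}$, which is at most $e\,h^{1/(V+1)}$. If $2e\theta>1$, the lemma is trivial. Otherwise take $\eta=2e\theta$. Then $hn\le\theta$, and the lemma follows. ∎

### B.4 Proof of Lemma B.4

By (A.1), it suffices to bound $\mathbb E\psi(\langle v,\nabla u\rangle)$ for a fixed unit vector $v$. Write $Z=\zeta v+Z^\perp$, where $\zeta$ has the standard normal density $\varphi$ and is independent of $(M,Y,Z^\perp)$. Consider the random sections

$$F(s)=f(M+Z^\perp+sv,Y),\qquad G(s)=g(M+Z^\perp+sv,Y).$$

We must bound $\mathbb E\psi(G'(\zeta)-F'(\zeta))$. We use $\psi(s_1+s_2+s_3)\le3\sum_i\psi(s_i)$ throughout. By Lemma B.2(ii) and Cauchy–Schwarz,

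$$\mathbb E\big[e^{|\zeta|}(1+F''(\zeta)^2)\big]\le C. \tag{B.2}$$

**The difference quotient is accurate.** For $0\le s\le1$, the density of $\zeta+s$ is at most $e^{|\cdot|}\varphi$. So (B.2) gives

$$\mathbb E\big(D_hF(\zeta)-F'(\zeta)\big)^2\le h\int_0^h\mathbb EF''(\zeta+s)^2\,ds\le Ch^2 .$$

Let $\chi(s)=\psi((F(s)-G(s))/h)$, which lies in $[0,1]$. Lemma B.1 gives $\mathbb E\chi(\zeta)\le3\varepsilon^2/h^2$. We also have

$$\varphi(s-h)\le2\varphi(s)+2\big(\sqrt{\varphi(s-h)}-\sqrt{\varphi(s)}\big)^2,$$

and the last term integrates to at most $h^2/2$. Hence $\mathbb E\chi(\zeta+h)\le6\varepsilon^2/h^2+h^2/2$. Together these bounds give

$$\mathbb E\psi\big(D_hG(\zeta)-F'(\zeta)\big)\le C(h^2+\varepsilon^2/h^2). \tag{B.3}$$

**The derivative is close to the difference quotient.** Define

$$H(s)=\psi\big(G'(s)-D_hG(s)\big)\,\mathbf 1\{|D_hG(s)-F'(s)|\le1\}.$$

The levels $c$ that lie between $D_hG(s)$ and $G'(s)$, and within distance $1$ of $D_hG(s)$, have measure $\min\{|G'(s)-D_hG(s)|,1\}$. Therefore

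$$H(s)\le\int\mathbf 1\{|c-F'(s)|\le2\}\ \mathbf 1\big\{s\in\{D_hG>c\}\triangle\{G'>c\}\big\}\,dc .$$

As $s$ ranges over a unit interval $I$, the levels within distance $2$ of $F'(s)$ fill a set of measure at most $4+\int_I|F''|$. By Fubini's theorem and the hypothesis,

$$\int_IH\le\omega\int_I(4+|F''|).$$

For every $s\in I$ we have $\sup_I\varphi\le e^{|s|}\varphi(s)$. Summing over the intervals $I=[j,j+1]$ and using (B.2),

$$\mathbb EH(\zeta)\le\omega\,\mathbb E\big[e^{|\zeta|}(4+|F''(\zeta)|)\big]\le C\omega .$$

Finally, $\psi(G'-F')\le3H+3\psi(D_hG-F')$ wherever $G'$ exists. Combining this with (B.3) proves the lemma. ∎
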